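# How Long Can a Structural Watermark Stay Hidden? A Square-Root Law for Log-Concave Noise in Linear Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GaussMark watermarks a language model by adding a secret $d$-dimensional Gaussian vector to its weights. It carries no guarantee of indistinguishability, and we determine how strong such a guarantee could be. In every linear softmax model, and more generally whenever the log-likelihood is concave in the weights, an observer without the key needs only $O(\sqrt d)$ responses to come within any fixed margin of the advantage that the key holder has on one response. We assume nothing about the features, the response length, the noise covariance or the key holder's detector. The same holds, up to polylogarithmic factors, for every log-concave key distribution. The observer knows the base model and the key distribution, and may be computationally unbounded. The proof rests on a geometric fact: the posterior means of a log-concave model cannot concentrate near one point when the responses are informative. The order $\sqrt d$ is optimal. Concavity cannot be dropped, since in a mixture of two linear softmax models unmodified GaussMark stays hidden for $o(d)$ responses.

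## 1 Introduction

Language Models (LMs) produce text that is hard to tell from human writing, and watermarking lets a provider recognize its own model's output. A *structural* watermark places the signal in the weights and leaves the sampler alone. GaussMark (Block et al., 2025) adds a Gaussian key $\xi$ to the weights $\theta$ and detects by correlating $\xi$ with the gradient of the text's log-likelihood. Its p-values are exact, and its power is analyzed in linear softmax models.

The first limitation that Block et al. list is the absence of an indistinguishability guarantee. Sampling-based watermarks can hide from efficient observers for polynomially many responses (Christ, Gunn and Zamir, 2024). One might hope to approach this with a better noise distribution, better features or a better detector. We therefore ask: **how many responses can a structural watermark produce before it is visible without the key?**

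An observer who tries to learn the perturbed model will generally need on the order of $d$ responses. Testing is known to take only $\sqrt d$ samples in well-behaved families, such as Gaussian means and product distributions. A general softmax model lacks this regularity. Its features can live on arbitrarily many scales, one token can carry arbitrarily much information, and the gradient at $\theta$ need not describe the model at $\theta+\xi$. We show that none of this helps the watermarker. Our contributions are as follows.

- In Section 3, we prove that in any log-concave model, $O_\delta(\sqrt d/\varepsilon^2)$ responses expose the Gaussian keys that move the text distribution by $\varepsilon$ in total variation, apart from a set of keys of probability $\delta$. We know of no earlier bound below order $d$ for arbitrary features.
- We extend this, with a polylogarithmic loss, to all log-concave keys. These include Laplace noise and uniform noise on any convex body. The coordinates need not be independent.
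- In Section 4, we show that the Gaussian bound is optimal in $d$ and $\varepsilon$. Without concavity, the largest number of responses for which GaussMark can stay hidden, at fixed level and power, is of order $d$.

## 2 Problem Setup and Prerequisites

### 2.1 Language Models

We fix a prompt and let $\mathcal Y$ be the finite set of responses. Prompts drawn from a known, finitely supported distribution can be treated as part of the response.

**Definition 2.1.** A model $(p_\theta)$, with $\theta$ ranging over a Euclidean space, is *log-concave* if $\theta\mapsto\log p_\theta(y)$ is finite and concave for every $y\in\mathcal Y$.

Linear softmax models $p_\theta(y)\propto e^{\langle\theta,\varphi(y)\rangle}$ are log-concave. So are their autoregressive versions

$$p_\theta(v_{1:T})=\prod_{t=1}^T\frac{e^{\langle\theta,\varphi(v_t\mid v_{<t})\rangle}}{\sum_{v}e^{\langle\theta,\varphi(v\mid v_{<t})\rangle}} .$$

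In particular, a transformer is log-concave in the weights and biases of an untied output layer.

**Definition 2.2.** A *$d$-dimensional log-concave key* is $\xi=\xi_0+AZ$, where $\xi_0$ is a fixed vector, $A$ is a fixed matrix, and $Z$ has a log-concave density $\nu$ on $\mathbb R^d$ with mean zero and identity covariance. The key is *Gaussian* if $\nu=\mathcal N(0,I_d)$.

Both GaussMark and its rank-reduced variant use Gaussian keys.

### 2.2 Detection With and Without the Key

A *detector* sees the key and one response. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever the response is independent of the key. It has *power* $1-\beta$ if it rejects with probability at least $1-\beta$ when $y\sim p_{\theta+\xi}$. GaussMark takes $\xi\sim\mathcal N(0,\sigma^2I_d)$ and rejects when

$$\psi(y,\xi)=\frac{\langle\xi,\nabla\log p_\theta(y)\rangle}{\sigma\|\nabla\log p_\theta(y)\|}\ \ge\ \tau_\alpha:=\Phi^{-1}(1-\alpha).$$

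An *observer* knows the model, $\theta$ and the key distribution, but not the key. It sees $n$ independent responses, either all from $p_\theta$ or all from $p_{\theta+\xi}$ for a single key. Its best advantage is

$$\mathrm{Adv}_n=\mathrm{TV}\big(\mathbb E_\xi\, p_{\theta+\xi}^{\otimes n},\ p_\theta^{\otimes n}\big).$$

**Additional Notation.** We write $q_\star=p_\theta$ and $q_z=p_{\theta+\xi_0+Az}$. The letters $c,C$ denote positive absolute constants, $\Phi$ is the standard normal distribution function, and $h$ is differential entropy. Normalizing the zero vector gives zero.

## 3 A Square-Root Law for Structural Watermarks

Call a key *$\varepsilon$-far* if $\mathrm{TV}(p_{\theta+\xi},p_\theta)\ge\varepsilon$.

**Theorem 3.1.** Fix a log-concave model, a $d$-dimensional log-concave key, and $\varepsilon,\delta\in(0,1/2]$. There is an observer that rejects with probability at most $\delta$ under $p_\theta$, and with probability at least $1-\delta$ under every $\varepsilon$-far key outside a set of keys of probability $\delta$. The number of responses it uses is at most

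$$\frac{C\sqrt d}{\delta^{6}\varepsilon^2}\ \text{ for Gaussian keys},\qquad \frac{C\sqrt d\,\log^C(3d)}{\delta^{12}\varepsilon^2}\ \text{ in general}.$$

**Corollary 3.2.** In this setting, suppose that some detector has level $\alpha$ and power $1-\beta$. Then $\mathrm{Adv}_n\ge1-\alpha-\beta-4\delta$ once $n\ge C\delta^{-8}\sqrt d$ for Gaussian keys, or $n\ge C\delta^{-14}\sqrt d\log^C(3d)$ in general.

### 3.1 Motivation

Suppose that some bounded statistic $u(y)\in\mathbb R^d$ is correlated with the key. Two responses generated with the same key then have correlated statistics. After whitening, each pair of responses gives a constant signal against noise of size $\sqrt d$. About $d$ pairs, and hence $\sqrt d$ responses, should suffice.

The difficulty is to show that such a statistic exists. A response can be very informative about $Z$ while leaving its posterior mean at zero, for example by revealing that $Z$ lies in a thin slab through the origin. Such a likelihood is log-concave, so examining one response at a time cannot rule this out.

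We use instead the fact that the likelihoods sum to one at *every* weight vector, including those the watermarker is very unlikely to use. Shrinking the key by a factor $s$ makes a thin central slab about $1/s$ times more likely. Responses of this kind can therefore have total probability only $O(s)$. We prove this for all posteriors, whatever their shape.

### 3.2 Theoretical Analysis

To handle almost all keys, we allow a measurable weight $w:\mathbb R^d\to[0,1]$ with $\mathbb E w(Z)>0$. Define

$$\rho(y)=\mathbb E[w(Z)q_Z(y)],\qquad \mu_y(dz)=\frac{w(z)q_z(y)}{\rho(y)}\,\nu(dz).$$

Let $m_y$ be the mean of $\mu_y$, and let $I_y=\mathrm{KL}(\mu_y\|\nu)$. When $w\equiv1$, these are the posterior mean and the information gained from $y$.

**Proposition 3.3 (Posterior means are spread out).** Let $\delta\in(0,1/2]$. There are $r\in(0,1]$ and $0\le H\le C\log(1/\delta)$ such that for every log-concave model, every weight $w$ and every $a\in\mathbb R^d$,

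$$\rho\{y:\ \|m_y-a\|\le r,\ I_y\ge H\}\le\delta/2 .$$

One can take $r=c\delta$ for Gaussian keys, and $r=c\delta^4/\log^C(3d)$ for log-concave keys.

The observer will use a kernel. Put $N=d+1$. Call a positive semidefinite kernel $K$ on $\mathcal Y$ *admissible* if

$$\mathbb E_{y'\sim q_\star}K(y,y')=0\ \text{ and }\ K(y,y)\le4N\ \text{ for all }y,\qquad \mathbb E_{q_\star\otimes q_\star}K^2\le N.$$

Write $K[q]=\mathbb E_{q\otimes q}K$, a squared maximum mean discrepancy between $q$ and $q_\star$.

**Lemma 3.4 (Whitening).** Let $u$ map $\mathcal Y$ to the unit ball of $\mathbb R^N$. There are an admissible $K$ and a matrix $M\succ0$ with $\operatorname{tr}M\le2$ such that, for all distributions $q$ and all $F\in\mathbb R^N$,

$$\langle F,\mathbb E_qu-\mathbb E_{q_\star}u\rangle^2\le (F^\top MF)\,K[q].$$

**Lemma 3.5 (Testing).** Let $K$ be admissible and $\eta,\delta\in(0,1]$. With $n\ge64\sqrt N/(\eta\delta^{3/2})$ samples, there is a test that rejects with probability at most $\delta$ under $q_\star$, and at least $1-\delta$ under every $q$ with $K[q]\ge\eta$.

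Proposition 3.3 and Lemma 3.4 give a useful kernel for each weighting of the far keys. A minimax argument then produces one kernel that works for almost all of them. All proofs are in Appendix A.

## 4 Examples

### 4.1 Is the Square Root Optimal, and Is Concavity Needed?

**Theorem 4.1.** Let $\xi\sim\mathcal N(0,I_d)$ and $d\to\infty$.

1. For each fixed $\varepsilon\in(0,1/4]$, there are linear softmax models in which the key is $\varepsilon$-far with probability $1-o(1)$, yet eventually $\mathrm{Adv}_n\le0.1$ for all $n\le\sqrt d/(100\varepsilon^2)$.
2. For fixed $\alpha,\beta\in(0,1/2)$, there are linear softmax models in which GaussMark has level $\alpha$ and power $1-\beta$, yet $\mathrm{Adv}_n\to0$ for $n=o(\sqrt d)$.
3. For the same $\alpha,\beta$, there are mixtures of two linear softmax models in which GaussMark has level $\alpha$ and power $1-\beta$, yet $\mathrm{Adv}_n\to0$ for $n=o(d)$.

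In the third example, a hidden coin occasionally reverses and amplifies the watermark. The score is usually large, but its mean is nearly zero.

### 4.2 What Survives in Arbitrary Models?

The order $d$ in the third example is the largest possible, and beating $\sqrt d$ requires keeping the mean score small.

**Proposition 4.2.** Consider GaussMark on any differentiable model, and let $\delta\in(0,1/2]$.

1. If it has level $\alpha$ and power $1-\beta$, then $\mathrm{Adv}_n\ge1-\alpha-\beta-3\delta$ for $n\ge Cd/\delta^3$.
2. An explicit observer using $C\sqrt d/\delta^{5/2}$ responses has the guarantees of Theorem 3.1, with "$\varepsilon$-far" replaced by $\mathbb E_{p_{\theta+\xi}}\psi-\mathbb E_{p_\theta}\psi\ge1$.

## 5 Related Works

**Structural watermarks.** Block et al. (2025) is our starting point. Christ, Gunn, Malkin and Raykova (2024) add Gaussian noise to the output biases, so Theorem 3.1 applies to their scheme exactly. Zhao et al. (2025) bound the KL distortion of one GaussMark response from above and improve the scheme by fine-tuning. Gloaguen et al. (2025) develop keyless tests for specific sampling-based schemes.

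**Distribution testing.** The rate $\sqrt d/\varepsilon^2$ is classical for Gaussian means (Ingster and Suslina, 2003), uniformity (Paninski, 2008) and product distributions (Canonne et al., 2017). Theorem 3.1 obtains it in every log-concave model, for most alternatives under a Gaussian prior. Our first test statistic is of the type studied by Gretton et al. (2012). The minimax step follows Nisan's proof of the hard-core lemma (Impagliazzo, 1995). The examples use the standard second-moment method, and the third uses the mechanism that makes a covariance spike hard to detect (Onatski et al., 2013).

**Convex geometry.** De et al. (2022) study how the Gaussian measure of one convex set grows under dilation. Our Gaussian argument also uses dilation, applied to a whole partition of unity. For general keys we use the slicing theorem (Klartag and Lehec, 2025) and a comparison inequality of Bizeul and Klartag (2025).

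## 6 Discussion

**Consequences.** In the linear softmax setting, changing the covariance, the features or the detector cannot hide a Gaussian watermark of fixed level and power for more than $O(\sqrt d)$ responses. Other log-concave noise gains at most polylogarithmic factors.

**Limitations.** The observer of Theorem 3.1 knows the base model and is obtained by a minimax argument. We do not claim that it is efficient, and the constants are large. The experiments of Block et al. perturb an inner layer, which need not be log-concave. There only Proposition 4.2 applies. We make no claim about keys that are not log-concave.

**Future Directions.** We have not optimized the dependence on $\delta$, and we do not know whether general log-concave keys require the logarithmic factors.

## References

- P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv, 2025.
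- A. Block, A. Rakhlin, A. Sekhari. GaussMark: a practical approach for structural watermarking of language models. arXiv:2501.13941, 2025.
- C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. COLT, 2017.
- M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861, 2024.
- M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT, 2024.
- A. De, S. Nadimpalli, R. Servedio. Convex influences. ITCS, 2022.
- T. Gloaguen, N. Jovanović, R. Staab, M. Vechev. Black-box detection of language model watermarks. ICLR, 2025.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
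- B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. GAFA, 2025.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. Annals of Statistics, 2013.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- Y. Zhao, Z. S. Wu, A. Block. MarkTune: improving the quality-detectability trade-off in model-embedded LLM watermarking. arXiv:2512.04044, 2025.

## Appendix A: Theoretical Analysis

### A.1 Preliminaries for Proposition 3.3

Fix $y$ and write $f(z)=\log q_z(y)$, $X\sim\mu_y$, $m=m_y$, $I=I_y$ and $\bar f=\mathbb Ef(X)$. Both $d\mu_y/d\nu$ and $|f|e^f$ are bounded, so $\bar f$, $I$ and $\mathbb E\|X\|^2$ are finite. Since $w\le1$,

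$$\bar f-I=\log\rho(y)-\mathbb E\log w(X)\ge\log\rho(y).\tag{1}$$

A *gauge* is a function $\gamma(x)=\max_{v\in P}\langle v,x\rangle$, where $P$ is compact, convex and contains $0$.

**Lemma A.1.** There are a vector $g$ and a gauge $\gamma$ such that $\mathbb E\gamma(X-m)\le2$ and

$$f(m+x)\ge\bar f-1+\langle g,x\rangle\quad\text{whenever }\gamma(x)\le1.\tag{2}$$

Moreover, $\mathbb E|\langle v,X-m\rangle|\le4$ for every $v\in P$.

**Proof.** Let $g$ be a supergradient of $f$ at $m$, and put $B(x)=f(m)+\langle g,x\rangle-f(m+x)$. This function is convex and nonnegative, and $B(0)=0$. Let $\Delta=\mathbb EB(X-m)=f(m)-\bar f$.

The closed convex set $\{B\le\Delta+1\}$ has $0$ in its interior. Take $P$ to be its polar, so that the set equals $\{\gamma\le1\}$. This gives (2).

For $\lambda=1+B(x)/(\Delta+1)$, convexity gives $B(x/\lambda)\le B(x)/\lambda\le\Delta+1$. Hence $\gamma(x)\le\lambda$, and $\mathbb E\gamma(X-m)\le2$. Finally, $\langle v,X-m\rangle$ has mean zero and positive part at most $\gamma(X-m)$. ∎

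### A.2 Proof of Proposition 3.3 for Gaussian Keys

Set $r=\delta/(2e^7+2)$ and $H=3\log(1/r)+2$. We show that if $\|m-a\|\le r$ and $I\ge H$, then

$$\rho(y)\le r\,q_a(y)+e^7r\,\mathbb E\,q_{a+rZ}(y).\tag{3}$$

Summing over $y$ then proves the proposition.

If $f(a)\ge\bar f-2\log(1/r)-2$, then (1) gives $q_a(y)\ge\rho(y)/r$, and (3) holds. So assume

$$f(a)<\bar f-2\log(1/r)-2.\tag{4}$$

Let $W$ be independent of $X$ with $\|W\|\le r$, and set

$$X'=X-m+\frac{m-a+(1-r)W}{r},\qquad\text{so that}\qquad a+rX'=rX+(1-r)(m+W).$$

The fraction has norm at most $2$ and is independent of the centered vector $X-m$. Thus $\mathbb E\|X'\|^2\le\mathbb E\|X\|^2+4$, and

$$\mathrm{KL}(X'\|\nu)\le I+2-h(X')+h(X).$$

The Gibbs variational inequality gives $\log\mathbb Ee^{f(a+rZ)}\ge\mathbb Ef(a+rX')-\mathrm{KL}(X'\|\nu)$. By concavity and (1),

$$\log\frac{\mathbb E\,q_{a+rZ}(y)}{\rho(y)}\ge-2+(1-r)\big(\mathbb Ef(m+W)-\bar f\big)+h(X')-h(X).\tag{5}$$

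It remains to choose $W$ so that the right side is at least $\log(1/r)-7$. Define $t\in(0,\infty]$ by $1/t=\max_{v\in P}\|v\|$. Then (2) holds whenever $\|x\|\le t$.

*Case $t\ge r$.* Adding (2) at $x=\pm(a-m)$ gives $f(a)+f(2m-a)\ge2\bar f-2$. By (4), $f(2m-a)\ge\bar f+2\log(1/r)$. Take $W=m-a$. Then $h(X')=h(X)$, and the right side of (5) is at least $\log(1/r)-2$.

*Case $t<r$.* Choose a unit vector $e_0$ with $e_0/t\in P$, and put $\ell=\langle e_0,X-m\rangle$. Lemma A.1 gives $\mathbb E|\ell|\le4t$. The Laplace law maximizes entropy under this constraint, so $h(\ell)\le\log(8et)$.

Take $W=Ue_0$ with $U$ uniform on $[-t,t]$. By (2), $\mathbb Ef(m+W)\ge\bar f-1$. The difference $h(X')-h(X)$ is the mutual information between $U$ and $X'$, which can only decrease when $X'$ is projected onto $e_0$. Therefore

$$h(X')-h(X)\ge h\Big(\ell+\frac{1-r}{r}U\Big)-h(\ell)\ge\log\frac tr-\log(8et).$$

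The right side of (5) is at least $\log(1/r)-3-\log(8e)\ge\log(1/r)-7$. ∎

### A.3 Proof of Proposition 3.3 for Log-Concave Keys

We use three known results.

- **(F1)** Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (see Lovász and Vempala, 2007).
- **(F2)** A log-concave density on $\mathbb R^j$ with identity covariance is at most $C_1^j$, for an absolute $C_1\ge1$ (Klartag and Lehec, 2025).
- **(F3)** If $X'$ is log-concave on $\mathbb R^d$ with covariance $\Sigma'$ and $G\sim\mathcal N(0,I_d)$, then every gauge satisfies $\mathbb E\gamma(\Sigma'^{1/2}G)\le L_d\,\mathbb E\gamma(X'-\mathbb EX')$, where $L_d=C\log^C(3d)\ge1$ (Bizeul and Klartag, 2025).

In (F3), gauges that vanish on a ray are covered by adding a small multiple of the Euclidean norm. By Jensen's inequality, the expected gauge of a centered Gaussian is monotone in its covariance. Set

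$$b=\frac\delta4,\quad s=\frac{\delta}{4e^6},\quad L=1204\,L_d\,b^{-5/2},\quad r=\frac{s\sqrt b}{5C_1L},\quad H=\log\frac1s.$$

Responses with $\rho(y)<b\,\mathbb Eq_Z(y)$ have total $\rho$-mass at most $b$. For any other $y$ with $\|m-a\|\le r$ and $I\ge H$, we show that

$$\rho(y)\le e^6s\,\mathbb E\,q_{a+rG}(y).\tag{6}$$

Summing over $y$ then gives the bound $b+e^6s=\delta/2$.

Let $\bar\mu\propto q_z(y)\nu(dz)$ be the unweighted posterior. It is log-concave, and $\mu_y\le\bar\mu/b$. Let $\Sigma$ be its covariance, with eigenvalues $\lambda_i>0$, and put $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

**Step 1: the gauge is small on a Gaussian.** A real random variable with density at most $D$ has first absolute moment at least $1/(4D)$ and variance at least $1/(12D^2)$. For nonzero $v\in P$, (F1) bounds the density of $\langle v,X-m\rangle$ by $1/(b\|v\|_\Sigma)$. Lemma A.1 then gives $\|v\|_\Sigma\le16/b$.

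Let $\mu'$ be $\bar\mu$ conditioned on the convex set $\{z:\gamma(z-m)\le4\}$, and let $m'$ be its mean. By Markov's inequality this set has $\mu_y$-mass at least $1/2$. Hence $\mu'$ is log-concave and $\mu'\le2\bar\mu/b$. By (F1), its covariance is at least $(b^2/48)\Sigma\succeq(b/7)^2\Sigma$.

Comparing $m$ and $m'$ with the mean of $\bar\mu$ by Cauchy–Schwarz, we get, for $v\in P$,

$$|\langle v,m-m'\rangle|\le(1+\sqrt2)\,b^{-1/2}\|v\|_\Sigma\le39b^{-3/2}.$$

So $\gamma(z-m')\le4+39b^{-3/2}\le43b^{-3/2}$ on the support of $\mu'$. Applying (F3) to $\mu'$,

$$\mathbb E\gamma(\Sigma^{1/2}G)\le(7/b)\cdot43L_d\,b^{-3/2}=L/4.$$

**Step 2: change of measure.** Let $\Gamma$ be a centered Gaussian whose covariance has the eigenvectors of $\Sigma$ and eigenvalues $\min(\lambda_i/L^2,r^2)$. Define

$$T=\{x:\ \gamma(x)\le1,\ \langle g,x\rangle\ge0,\ \langle x,m-a\rangle\le2r^2\}.$$

For $x=\Gamma$, the three conditions fail with probabilities at most $1/4$, $1/2$ and $1-\Phi(2)$. Thus $\Pr(\Gamma\in T)\ge1/5$.

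Let $\Pi=\prod_i\min(1,\sqrt{\lambda_i}/(Lr))$. For $x\in T$, the density of $a+rG$ at $m+x$ is at least $e^{-5/2}\Pi$ times the density of $\Gamma$ at $x$. Also $f(m+x)\ge\bar f-1$ by (2). Using (1),

$$\mathbb E\,q_{a+rG}(y)\ge\tfrac15e^{\bar f-7/2}\,\Pi\ge e^{-6}\rho(y)\,e^I\,\Pi.$$

**Step 3: $e^I\Pi\ge1/s$.** Let $J=\{i:\lambda_i<L^2r^2\}$. If $J$ is empty, then $\Pi=1$ and $e^I\ge e^H=1/s$.

Otherwise, project onto the eigenvectors indexed by $J$. The coordinates of $X$ have variances at most $\lambda_i/b$. The projection of $\nu$ has density at most $C_1^{|J|}$, by (F1) and (F2). Data processing and the Gaussian maximum-entropy bound give

$$I\ge-|J|\log C_1-\frac12\sum_{i\in J}\log\frac{2\pi e\lambda_i}{b}.$$

Since $\sqrt{2\pi e}<5$, we obtain $e^I\Pi\ge\big(\sqrt b/(5C_1Lr)\big)^{|J|}\ge1/s$. This proves (6). ∎

### A.4 Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** Let $M=\operatorname{Cov}_{q_\star}(u)+I_N/N$, so that $\operatorname{tr}M\le2$. Put $v(y)=M^{-1/2}(u(y)-\mathbb E_{q_\star}u)$ and $K(y,y')=\langle v(y),v(y')\rangle$. Then $\|v\|^2\le4N$. Under $q_\star$, the vector $v$ is centered with covariance at most $I_N$, so $\mathbb EK^2\le N$. Finally, $K[q]=\|\mathbb E_qv\|^2$, and the claim is Cauchy–Schwarz. ∎

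**Proof of Lemma 3.5.** Let $U_1$ and $U_2$ be the averages of $K(y_i,y_j)$ and $K(y_i,y_j)^2$ over pairs $i<j$. Reject if $U_1\ge\eta/2$ or $U_2\ge2N/\delta$.

Under $q_\star$, we have $\mathbb EU_1^2\le4N/n^2$ and $\mathbb EU_2\le N$. The rejection probability is therefore at most $16N/(n\eta)^2+\delta/2\le\delta$.

Under $q$, write $K(y,y')=\langle v(y),v(y')\rangle$ and $S=\mathbb E_qvv^\top$. Let $Q=K[q]\ge\eta$ and $R=\mathbb EK^2=\|S\|_F^2$. The average over pairs of a symmetric function $\kappa$ has variance at most

$$\frac4n\,\mathbb E\big(\mathbb E[\kappa(y,y')\mid y]\big)^2+\frac4{n^2}\,\mathbb E\kappa^2.$$

If $R\le4N/\delta$, this gives $\operatorname{Var}U_1\le4Q\sqrt R/n+4R/n^2$. With $x=\sqrt R/(nQ)\le\delta/32$, Chebyshev's inequality gives $\Pr(U_1<Q/2)\le16x+16x^2\le\delta$.

If $R>4N/\delta$, use $\mathbb E[K^2\mid y]=v(y)^\top Sv(y)\le4N\sqrt R$ and $K^2\le16N^2$. These give $\operatorname{Var}U_2\le16NR^{3/2}/n+64N^2R/n^2$. With $x=N/(n\sqrt R)\le\delta/128$, we get $\Pr(U_2<R/2)\le64x+256x^2\le\delta$. ∎

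### A.5 Proofs of Theorem 3.1 and Corollary 3.2

Take $r,H$ from Proposition 3.3, and group the responses into blocks of size

$$k=\Big\lceil\frac2{\varepsilon^2}\log\frac{4e^{H/2}}{r\delta}\Big\rceil.$$

In this proof, $y$ denotes a block and $q_z,q_\star$ denote the laws of a block. The model remains log-concave. The Hellinger affinity of two laws is at most $\sqrt{1-\mathrm{TV}^2}$ and is multiplicative over independent samples. So every $\varepsilon$-far key satisfies

$$\sum_y\sqrt{q_z(y)q_\star(y)}\le e^{-k\varepsilon^2/2}\le e^{-H/2}\,r\delta/4.\tag{7}$$

Let $\mathcal W$ be the convex set of weights that vanish outside the far keys and satisfy $\mathbb Ew(Z)\ge\delta$. If it is empty, the theorem is trivial.

**Step 1: a kernel for each weight.** Fix $w\in\mathcal W$. Let $a=\mathbb E[wZ]/\mathbb Ew$ and $\mathcal L=\{y:I_y<H\}$. By Jensen's inequality,

$$\mathbb E\sqrt{w(Z)q_Z(y)/\rho(y)}=\mathbb E_{\mu_y}\big[(d\mu_y/d\nu)^{-1/2}\big]\ge e^{-I_y/2}.$$

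Together with (7), this gives $\sum_{y\in\mathcal L}\sqrt{\rho(y)q_\star(y)}\le r\delta/4$. For $E=\{y\in\mathcal L:\rho(y)>q_\star(y)\}$, it follows that

$$\mathbb E\big[w\,(q_Z(E)-q_\star(E))\big]\ge\sum_{y\in\mathcal L}\big(\rho(y)-\min\{\rho(y),q_\star(y)\}\big)\ge\rho(\mathcal L)-\frac{r\delta}4.$$

Define

$$F(z)=(1,\ z-a),\qquad u(y)=\frac1{\sqrt2}\Big(\mathbf 1_E(y),\ \frac{m_y-a}{\|m_y-a\|}\Big).$$

Because $\mathbb E[w\,(Z-a)]=0$,

$$\sqrt2\,\mathbb E\big[w\,\langle F(Z),\mathbb E_{q_Z}u-\mathbb E_{q_\star}u\rangle\big]\ge\rho(\mathcal L)-\frac{r\delta}4+\sum_y\rho(y)\|m_y-a\|\ge\frac{r\delta}4.$$

For the last step, $\rho$ has total mass at least $\delta$. By Proposition 3.3, mass at least $\delta/2$ either lies in $\mathcal L$ or has $\|m_y-a\|>r$.

The matrix $\mathbb E[wFF^\top]$ is block diagonal. Its blocks are $\mathbb Ew\le1$ and $\mathbb E[w(Z-a)(Z-a)^\top]\preceq\mathbb E[wZZ^\top]\preceq I_d$. With $K,M$ from Lemma 3.4, we therefore have $\mathbb E[wF^\top MF]\le2$. Cauchy–Schwarz gives

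$$\mathbb E\big[w(Z)K[q_Z]\big]\ge\eta:=r^2\delta^2/64.\tag{8}$$

**Step 2: one kernel for all weights.** The left side of (8) is bilinear in $K$ and the matrix $\big(\mathbb E[w\,q_Z(y)q_Z(y')]\big)_{y,y'}$. The admissible kernels form a compact convex set. These matrices form a bounded convex set, also in finite dimension. Applying the minimax theorem to its closure gives one admissible $K$ satisfying (8) for every $w\in\mathcal W$.

The far keys with $K[q_z]<\eta$ have probability less than $\delta$. Otherwise their indicator would lie in $\mathcal W$ and violate (8).

**Step 3: the observer.** Apply Lemma 3.5 to blocks. It uses $k\lceil64\sqrt{d+1}/(\eta\delta^{3/2})\rceil$ responses. Substituting the two values of $r$ proves Theorem 3.1. ∎

For Corollary 3.2, the detector's level guarantee applies to text from $p_\theta$. Hence $\mathbb E_\xi\mathrm{TV}(p_{\theta+\xi},p_\theta)\ge1-\alpha-\beta$, and the key is $\delta$-far with probability at least $1-\alpha-\beta-\delta$. Apply Theorem 3.1 with $\varepsilon=\delta$. The exceptional keys, the missed detections and the false alarms each cost at most $\delta$. ∎

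### A.6 Proofs for Section 4

**Proof of Theorem 4.1.** Let $\mathcal Y=\{\pm1\}^d$, take base weights $\theta=0$, and set $\lambda=t/\sqrt d$ for a fixed $t>0$. Let $\omega$ be a random variable with $|\omega|\le B$ and mean $\bar\omega>0$. Define

$$p_z(y)=\mathbb E_\omega\prod_{i=1}^d\frac{1+y_i\tanh(\omega\lambda z_i)}2.$$

For fixed $\omega$, this is a linear softmax model with features $\omega\lambda y$. The base law $p_0$ is uniform and $\nabla\log p_0(y)=\bar\omega\lambda y$. So GaussMark's statistic is $\psi=\langle z,y\rangle/\sqrt d$, which is standard normal whenever $y$ is independent of the key.

*Indistinguishability.* The event $\mathcal G=\{\sum_iz_i^4\le4d\}$ has probability $1-o(1)$ and implies $\|z\|^2\le2d$. We have $|\tanh x\tanh x'-xx'|\le(x^4+x'^4)/3$. For $z,z'\in\mathcal G$ and $V=\langle z,z'\rangle$, the bound $1+x\le e^x$ and Hoeffding's lemma give

$$\sum_y\frac{p_z(y)p_{z'}(y)}{p_0(y)}=\mathbb E_{\omega,\omega'}\prod_i\big(1+\tanh(\omega\lambda z_i)\tanh(\omega'\lambda z'_i)\big)\le\exp\Big(3B^4\lambda^4d+\bar\omega^2\lambda^2V+\tfrac12B^4\lambda^4V^2\Big).$$

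Put $\zeta_1=nB^4t^4/d$ and $\zeta_2=n\bar\omega^2t^2/\sqrt d$, and suppose $\zeta_1<1/2$. Raise the last bound to the power $n$ and integrate over $z'\in\mathcal G$ and all $z$, using $V\mid z'\sim\mathcal N(0,\|z'\|^2)$. The $n$-response mixture with key conditioned on $\mathcal G$ then has $\chi^2$-divergence from $p_0^{\otimes n}$ satisfying

$$1+\chi^2\le\frac{e^{3\zeta_1}}{\Pr(\mathcal G)^2\sqrt{1-2\zeta_1}}\exp\Big(\frac{\zeta_2^2}{1-2\zeta_1}\Big),\qquad \mathrm{Adv}_n\le\Pr(\mathcal G^c)+\tfrac12\sqrt{\chi^2}.\tag{9}$$

*Part 1.* Take $\omega\equiv1$ and $t=4\varepsilon$. Then $\zeta_1\to0$ and $\zeta_2\le0.16$, so (9) gives $\mathrm{Adv}_n\le0.081+o(1)$.

With probability $1-o(1)$, the key lies in $\mathcal G$ and $\|z\|^2=(1+o(1))d$. For such keys, Lyapunov's central limit theorem shows that $\psi$ tends to $\mathcal N(t,1)$ under $p_z$ and to $\mathcal N(0,1)$ under $p_0$. Hence $\mathrm{TV}(p_z,p_0)\ge2\Phi(2\varepsilon)-1-o(1)$, which eventually exceeds $\varepsilon$.

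*Part 2.* Take $\omega\equiv1$ and $t=\tau_\alpha+2/\sqrt\beta$. Over the key and the response, the variables $z_iy_i$ are i.i.d., with second moment $1$ and mean at least $\lambda-\lambda^3$. So $\psi$ has mean at least $t-t^3/d$ and variance at most $1$. By Chebyshev's inequality, the power is at least $1-\beta/2$ for large $d$. If $n=o(\sqrt d)$, then $\zeta_1,\zeta_2\to0$, and (9) gives $\mathrm{Adv}_n\to0$.

*Part 3.* Keep this $t$. Let $\omega=1$ with probability $1-\beta/2$, and otherwise let $\omega=-B$, where $B=(2/\beta)(1-\beta/2-1/d)$. For large $d$ we have $1\le B\le2/\beta$, and $\bar\omega=1/d$. By Part 2, the power is at least $(1-\beta/2)^2\ge1-\beta$. Now $\zeta_1,\zeta_2\to0$ whenever $n=o(d)$. ∎

**Proof of Proposition 4.2.** Let $u(y)$ be the normalized gradient and $z=\xi/\sigma$, so that $\psi=\langle z,u(y)\rangle$.

For Part 1, the rejection sets $E_z=\{y:\langle z,u(y)\rangle\ge\tau_\alpha\}$ have VC dimension at most $d+1$. So $Cd/\delta^3$ responses estimate all their probabilities to within $\delta/3$, with probability at least $1-\delta$. Reject if some estimate differs from $p_\theta(E_z)$ by more than $\delta/2$. This exposes every key with $p_{\theta+\xi}(E_z)-p_\theta(E_z)\ge\delta$, and such keys have probability at least $1-\alpha-\beta-\delta$.

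For Part 2, pad $u$ and $z$ with a zero coordinate and apply Lemma 3.4 with $F=z$. Since $\mathbb E[z^\top Mz]\le2$, we have $z^\top Mz\le2/\delta$ outside a set of probability $\delta$. Every remaining key with $\mathbb E_{p_{\theta+\xi}}\psi-\mathbb E_{p_\theta}\psi\ge1$ satisfies $K[p_{\theta+\xi}]\ge\delta/2$. Lemma 3.5 with $\eta=\delta/2$ completes the proof. ∎
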